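\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\limp}{\overset{\mathcal{P}}{\longrightarrow}}

\begin{document}

\title[Testing residuals from a very long autoregression]
{The h-test of Durbin for least squares autoregressions of order proportional to the sample size}
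\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least squares fit of an autoregression of order $p$ on $n$ equations when $p/n$ tends to any $c\in[0,1)$. The data follow a stable linear process, possibly combined with simple unit roots, whose noise has eight moments. We prove that the residual variance converges to $\sigma^2s(c)$ for a universal function $s$. The last coefficient, and the $h$ statistic with Pro\"ia's normalization, are asymptotically normal with variance $v(c)=-s'(c)/s(c)$. Hence the \textit{h-test} and the Breusch-Godfrey test keep their level in the whole range $\log n\ll p\ll n$. For $c>0$ the theory of regression on exogenous variables does not apply: we find $v(c)=1+c^2+O(c^3)$ instead of $1/(1-c)$, so that the usual correction for degrees of freedom creates a size distortion of first order. Critical values computed from Gaussian white noise are valid for every $c<1$.
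\end{abstract}

\maketitle

\section{INTRODUCTION}

The test of Durbin and Watson \cite{DW} loses its validity when lagged dependent variables are among the regressors. Durbin \cite{Durbin} answered this difficulty with the \textit{h-test} and with a test based on an auxiliary regression, which Breusch \cite{Breusch} and Godfrey \cite{Godfrey} extended to several lags. Following Kiviet \cite{Kiviet}, the latter is often applied in its $F$ form, which discounts the fitted coefficients from the sample size. For an autoregression of fixed order $p$, the theory is now well developed. Bercu and Pro\"ia \cite{BP} treated $p=1$ under the null hypothesis and the alternative. Pro\"ia \cite{Proia} did so for all $p$, and showed that the variance correction in the $h$ statistic is asymptotically the square of the last fitted coefficient. Correlations of higher order are studied in \cite{Proia2}, and unstable models by Nielsen \cite{Nielsen}.

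The identity of \cite{Proia} suggests a form of the test that makes sense for any number of lags. This matters because the true order is seldom known, and one fits many lags to be safe. The classical normal approximation for long autoregressions, due to Berk \cite{Berk}, requires $p^3/n\to0$. For the Yule-Walker estimator, Jirak \cite{Jirak} reaches $p=O(n^\delta)$ with $\delta<1/2$. When $p$ is proportional to $n$, the limiting spectra of the relevant matrices are known \cite{BBS}, \cite{BGS}, and Broersen and Wensink \cite{BW} have proposed finite sample formulas based on simulation. Tests with proportionally many \emph{exogenous} regressors are also understood \cite{Anatolyev}. However, we know of no limit law in this regime for a least squares autoregressive coefficient, or for a test built on the residuals. The design has order $n^2$ entries but only order $n$ independent variables, and the response is one more column of it.

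Our purpose is to obtain these laws for every ratio $p/n$ below one. We consider the model
\begin{equation}\label{model}
\Phi(\mathrm B)X_t=Y_t,\qquad Y_t=\sum_{j\ge0}\psi_jV_{t-j},\qquad t\in\mathbb Z,
\end{equation}
where $\mathrm B$ is the backshift operator, under the following standing assumptions.
\begin{itemize}
\item The $V_t$ are real, independent and identically distributed, with mean zero, variance $\sigma^2>0$ and $\E V_t^8<\infty$.
\item The series $\psi(z)=\sum\psi_jz^j$ has real coefficients, $\psi_0=1$, and it is holomorphic without zero on a neighborhood of the closed unit disc.
\item The real polynomial $\Phi$ has degree $d\ge0$, $\Phi(0)=1$, and its zeros are simple and of modulus one. The values $X_{1-d},\dots,X_0$ are arbitrary.
\item The fitted order satisfies $p/\log n\to\infty$ and $p/n\to c\in[0,1)$.
\end{itemize}
The case $\Phi=1$ contains all causal and invertible ARMA processes, including the stationary version of the model of \cite{Proia}.

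The heart of the proof is to show that the fitted filter and the residuals have no large peak at any frequency. Several ideas are borrowed. The frequency domain view of random Toeplitz matrices appears in \cite{SV}, the description of their moments by volumes in \cite{BDJ}, and low rank commutator formulas in \cite{FMKL}. Combining a small gain of regularity with concentration is a method of stochastic homogenization \cite{GO}. The induction on scales and the replacement of entries come from random matrix theory \cite{EY}, \cite{TV}, and we use Stein's method as in \cite{Chatterjee}.

Section 2 concerns the residual variance and introduces the functions $s$ and $v$. Section 3 contains the central limit theorem, Section 4 its consequences for testing, and Section 5 a short conclusion. The proofs occupy Appendices A to E.

\begin{rem}
Throughout, $n$ is the number of equations, and the presample values needed to form the lags are observed. For a series of total length $N$, the condition $c<1$ means $\lim p/N<1/2$. The integer $q\ge1$ is fixed.
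\end{rem}

\section{ON THE RESIDUAL VARIANCE}

Let $\bX_j=n^{-1/2}(X_{1-j},\dots,X_{n-j})'$. For $k\ge1$, set
\[
\wh\sigma_k^2=\min_{\theta\in\mathbb R^k}\big|\bX_0-\theta_1\bX_1-\dots-\theta_k\bX_k\big|^2 ,
\]
and let $\wh\phi_k$ be the last coordinate of the minimizer. For $k\le p+q$, the minimizer is unique with probability tending to one.

Given a permutation $\pi$ of $\{1,\dots,r\}$ and $y\in\mathbb R^r$, write $j_i=\sum_{l\le i}(y_{\pi(l)}-y_l)$. Define
\begin{equation}\label{moments}
m_r(c)=\sum_\pi\operatorname{Vol}\big\{y:\ 0\le j_i\le c,\ \ 0\le y_i+j_i\le1\ \text{ for all }i\big\}.
\end{equation}

\begin{lem}\label{Lnu}
For $0\le c<1$, there is a unique probability measure $\nu_c$ on $(0,\infty)$ with moments $m_r(c)$. The integral $\int x^{-2}\dd\nu_c$ is locally bounded on $[0,1)$.
\end{lem}

All our limits are expressed through
\[
s(c)=\Big(\int x^{-1}\dd\nu_c(x)\Big)^{-1}\qquad\text{and}\qquad v(c)=-\frac{s'(c)}{s(c)} .
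\]

\begin{lem}\label{Lv}
The function $s$ is continuously differentiable on $[0,1)$. The function $v$ is strictly positive and locally H\"older continuous of order $1/2$. As $c\to0$,
\begin{equation}\label{expansion}
s(c)=1-c+\tfrac12c^2-\tfrac12c^3+O(c^4),\qquad v(c)=1+c^2+O(c^3).
\end{equation}
\end{lem}

\begin{thm}\label{Tvar}
We have $\wh\sigma_p^2\limp\sigma^2s(c)$.
\end{thm}

\begin{rem}
With exogenous regressors the limit would be $\sigma^2(1-c)$. By \eqref{expansion}, the customary estimator $n\wh\sigma_p^2/(n-p)$ is inconsistent for all small $c>0$.
\end{rem}

\begin{proof}
The three statements are proved in Appendix E.
\end{proof}

\section{ON THE SERIAL CORRELATIONS}

Our main result describes the last coefficients of consecutive fits.

\begin{thm}\label{Tclt}
We have the joint asymptotic normality
\[
\sqrt n\,\big(\wh\phi_p,\wh\phi_{p+1},\dots,\wh\phi_{p+q}\big)'\liml\mathcal N\big(0,v(c)I_{q+1}\big).
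\]
\end{thm}

\begin{rem}
No bias correction is needed, even when $p\gg\sqrt n$. The limit does not depend on $\psi$, on $\Phi$, or on the law of the noise.
\end{rem}

Let $\wh\theta$ be the estimator of order $p$ and $\wh\varepsilon_t=X_t-\sum_{j\le p}\wh\theta_jX_{t-j}$. We use this formula for the presample residuals too. The first residual autocorrelation is
\[
\wh\rho_n=\Big(\sum_{t=1}^n\wh\varepsilon_t^{\,2}\Big)^{-1}\sum_{t=1}^n\wh\varepsilon_t\wh\varepsilon_{t-1}.
\]
Unlike in \cite{Proia}, it is of order $1/n$ and its limit is not Gaussian.

\begin{thm}\label{Trho}
We have $\wh\rho_n=-\wh\phi_p\wh\phi_{p+1}(1+o_P(1))$. Consequently $n\wh\rho_n\liml v(c)Z_1Z_2$, where $Z_1,Z_2$ are independent standard normal variables.
\end{thm}

\begin{proof}
Both theorems are proved in Appendix E.
\end{proof}

\section{ON THE H-TEST AND THE BREUSCH-GODFREY TEST}

Consider the statistics
\[
\wh H_n=\frac{\sqrt n\,\wh\rho_n}{|\wh\phi_p|},\qquad
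\wh L_n=n\,\frac{\wh\sigma_p^2-\wh\sigma_{p+q}^2}{\wh\sigma_p^2},\qquad
\wh F_n=\frac{n-p-q}{q}\,\frac{\wh\sigma_p^2-\wh\sigma_{p+q}^2}{\wh\sigma_{p+q}^2}.
\]
The first is Durbin's statistic with the normalization of \cite{Proia}. If $\wh\phi_p\ne0$, adding $\wh\varepsilon_{t-1},\dots,\wh\varepsilon_{t-q}$ to the regressors is the same as adding $q$ lags. Thus $\wh L_n$ is the Breusch-Godfrey statistic $nR^2$ and $\wh F_n$ is its $F$ form. They are also the usual statistics for testing order $p$ against order $p+q$.

\begin{thm}\label{Ttest}
For every $0\le c<1$,
\[
\wh H_n\liml\mathcal N(0,v(c)),\qquad \wh L_n\liml v(c)\chi_q^2,\qquad q\wh F_n\liml(1-c)v(c)\chi_q^2 .
\]
\end{thm}

\begin{cor}\label{Ctest}
Fix a nominal level in $(0,1)$, and use $\wh H_n$ in a two-sided test.
\begin{enumerate}
\item If $c=0$, the three tests with their usual critical values have this asymptotic level.
\item For all small enough $c>0$, the tests based on $\wh H_n$ and $\wh L_n$ reject too often, and the test based on $\wh F_n$ too rarely. There is no $c>0$ at which the last two both have the nominal level.
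\item For every $c<1$, the three tests have the nominal asymptotic level if their critical values are the exact quantiles under Gaussian white noise with the same $n$ and $p$.
\end{enumerate}
\end{cor}

\begin{rem}
With exogenous regressors and Gaussian noise, the $F$ test is exact and $nR^2$ is inflated by $1/(1-c)$. In an autoregression, the error of $nR^2$ is of order $c^2$ and that of the $F$ test is of order $c$.
\end{rem}

\begin{proof}
Theorem \ref{Ttest} is proved in Appendix E. The corollary follows from Lemma \ref{Lv}, since the limit laws are continuous and Gaussian white noise satisfies \eqref{model}.
\end{proof}

\section{CONCLUSION}

One universal function governs the residual variance and the serial correlation tests of a long least squares autoregression. Some questions remain open. We have no closed form for $s$, and we determine the sign of $v-1$ only near the origin. The process \eqref{model} does not vary with $n$, so true coefficients at lags comparable to $n$, and the power against them, are not covered. Finally, we have used $\wh\rho_n$ and $\wh\phi_p$ rather than the Durbin-Watson ratio and Durbin's original denominator. These contain end effects which need not be negligible when $\wh\phi_p\to0$, and we make no claim about them.

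\appendix

\section{ON SOME OPERATOR IDENTITIES}

\subsection{The frequency domain}
Fix $c_0\in(0,1)$ and let $n$ be large. The positive constants $C,c_1$ may depend on $c_0$ and on fixed exponents. The symbol $\int$ denotes the mean over the unit circle $\T$, $\langle f,h\rangle=\int f^*h$, and $\|\cdot\|$ is the corresponding norm or operator norm. For a random variable or function and $r<\infty$, $\|f\|_r=(\E\int|f|^r)^{1/r}$. Let $\mathcal P_J$ be the span of $\zeta^j$, $j\in J$, and $\Pi_J$ the orthogonal projection on it. The \emph{grid} is the set of $n$-th roots of unity. We put
\[
\Delta_\eta(\zeta)=1+n|\zeta-\eta|,\qquad\text{so that}\qquad\Delta_\eta(\zeta)\le\Delta_\eta(\zeta')\Delta_{\zeta'}(\zeta).
\]
The de la Vall\'ee Poussin kernel shows that trigonometric polynomials of degree $O(n)$ satisfy
\begin{equation}\label{VP}
|f(\eta)|\le Cn\int|f|\Delta_\eta^{-2}.
\end{equation}

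For $x=(x_t)_{|t|\le4n}$ with complex entries, let $g(\zeta)=n^{-1/2}\sum x_t\zeta^t$. A pair of integer intervals $I,J\subset[-2n,2n]$ is \emph{admissible} if $|I|=n$ and $|J|\le c_0n$. The operator $T=\Pi_Ig\Pi_J$ has matrix $n^{-1/2}(x_{t-j})_{t\in I,j\in J}$. We add a ridge $\lambda=n^{-10}$, which will be removed at the end. Let $K=(T^*T+\lambda)^{-1}\Pi_J$, $M=\Pi_I-TKT^*$ and, on $L^2(\T,\mathbb C^2)$,
\[
\Pi=\begin{pmatrix}\Pi_I&0\\0&\Pi_J\end{pmatrix},\qquad
a=\begin{pmatrix}1&g\\ \bar g&-\lambda\end{pmatrix},\qquad
G=\begin{pmatrix}M&TK\\KT^*&-K\end{pmatrix}.
\]
Then $G=G^*=\Pi G\Pi$ and $Ga\Pi=\Pi=\Pi aG$. In particular $\dd G=-G(\dd a)G$. If $\Pi'G'=G'$ and $\Pi'aG'=\Pi'$, and if $\chi$ is a bounded scalar function, expanding the right-hand sides gives
\begin{align}
G'-G&=(1-Ga)(\Pi'-\Pi)G'+G(\Pi'-\Pi)(1-aG'),\label{pert}\\
[\chi,G]&=(1-Ga)[\chi,\Pi]G+G[\chi,\Pi](1-aG).\label{comm}
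\end{align}

\subsection{Commutators}
A \emph{monomial} $\be$ is $(\zeta^j,0)'$ or $(0,\zeta^j)'$. A \emph{source} is a function $b=\be$ or $b=a\be$, and $j$ is its exponent. Note that $Gb=0$ if $|j|>6n$. Let
\[
U=1+\|g\|_\infty+\max_{I,J,b}\|Gb\|_\infty .
\]
The ends of $I$ and $J$ give four monomials $\be_i$ with $[\zeta,\Pi]=\sum_i\pm\zeta\be_i\langle\be_i,\cdot\rangle$. For $|z|<1$, put
\[
\chi_z(\zeta)=(1-\bar z\zeta)^{-1},\qquad Y_z(b',b)=\langle b',\chi_zGb\rangle .
\]

\begin{lem}\label{Lcomm}
Let $b$ be a source.
\begin{enumerate}
\item We have $\chi_zGb=f_0+Gf_1$ with $|f_0|+|f_1|\le C(1+S)(1+|g|)|\chi_z|$, where $S=\sum_i\big(|Y_z(\be_i,b)|+|Y_z(a\be_i,b)|+|\langle\be_i,\chi_zb\rangle|\big)$.
\item We have $|G\bar\chi_zb|\le C(1+S')|\chi_z|\big(1+|G\zeta b|+\sum_i(|G\zeta\be_i|+|Ga\zeta\be_i|)\big)$, where $S'=\sum_i\big(|Y_z(b,\be_i)|+|Y_z(b,a\be_i)|+|\langle b,\chi_z\be_i\rangle|\big)$.
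\item The kernel of $G$ satisfies $|G(\zeta,\zeta')|\le Cn\min\big(\|G\|,U^2/\Delta_\zeta(\zeta')\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), apply \eqref{comm} to $b$, with $[\chi_z,\Pi]=\bar z\chi_z[\zeta,\Pi]\chi_z$. For (2), use \eqref{comm} in the identity $(\zeta-z)G\bar\chi_zb=G\zeta b+[\zeta,G]\bar\chi_zb$. The first bound of (3) follows from $G=\Pi G\Pi$. By \eqref{comm}, $(\zeta-\zeta')G(\zeta,\zeta')$ is bounded by $CU^2$. It has degree $O(n)$ in $\zeta$ and vanishes at $\zeta'$, so Bernstein's inequality gives $|G(\zeta,\zeta')|\le CnU^2$ as well.
\end{proof}

\subsection{Gaussian laws}
For $0\le\tau\le1$, let $\PP_\tau$ be the law of $x=\sqrt\tau x'+\sqrt{1-\tau}x''$, where $x'$ is standard real Gaussian and $x''$ is independent and standard complex Gaussian. Write $\partial_t,\bar\partial_t$ for the derivatives in $x_t,\bar x_t$. For smooth $Y$ with derivatives of polynomial growth, Gaussian integration by parts and the $L^r$ Poincar\'e inequality \cite{Pisier} give
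\begin{equation}\label{gauss}
\frac{\dd}{\dd\tau}\E_\tau Y=\frac12\E_\tau\sum_t(\partial_t^2+\bar\partial_t^2)Y,\qquad
\|Y-\E_\tau Y\|_r\le C_r\|\nabla Y\|_r .
\end{equation}
For $\eta\in\T$, the law $\PP_0$ is invariant under the \emph{phase change} $x\mapsto\eta x$ and the \emph{rotation} $x_t\mapsto\eta^tx_t$. If $b$ has exponent $j$, the rotation turns $b(\zeta)$ and $(Gb)(\zeta)$ into $\eta^{-j}b(\eta\zeta)$ and $\eta^{-j}(Gb)(\eta\zeta)$.

A random variable is \emph{tame} if each of its moments is bounded in $n$. We write $A\prec B$ if $\PP(|A|>n^\epsilon B)\le n^{-D}$ for all $\epsilon,D>0$ and large $n$. For functions, the inequality is required on all of $\T$. Both notions are uniform in $\tau$, $I$, $J$ and the other indices. For instance $g\prec1$. Thanks to the ridge, our variables are bounded by fixed powers of $n+|x|$. Hence $A\prec n^\alpha$ is equivalent to $\|A\|_r=O(n^{\alpha+\epsilon})$ for all $r,\epsilon$.

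\section{ON THE INVERTIBILITY OF THE DESIGN}

In this appendix $x$ has law $\PP_\tau$.

\subsection{A local small ball estimate}
Let $\beta=(1-c_0)/4$. Remove the first $\lfloor\beta n\rfloor$ points of $I$ to get $I'$, and let $J'=J+\{0,\dots,\lfloor\beta n\rfloor\}$. Then $|I'|\ge(1-\beta)n$ and $|J'|\le(1-3\beta)n$. For $h\in\mathcal P_J$ and a polynomial $\chi$ of degree at most $\beta n$,
\begin{equation}\label{shift}
\chi h\in\mathcal P_{J'},\qquad\Pi_{I'}(g\chi h)=\Pi_{I'}(\chi Th).
\end{equation}
For a grid point $\eta$ and an integer $L$, put $\Lambda_\eta=\min(\Delta_\eta,\Delta_{\bar\eta})$ and $\mathcal A=\{\Lambda_\eta\le20e^2L/\beta\}$. Let $\mathcal F(\eta,L)$ be the set of $h\in\mathcal P_{J'}$ such that $e^L\le\|h\|_\infty\le e^{2L}$, and $|h|\le\Lambda_\eta^{-2}$ outside $\mathcal A$. For a large constant $L_0$, define
\[
Q(\eta,L)=\inf_{h\in\mathcal F(\eta,L)}\sqrt n\,\|\Pi_{I'}(gh)\|,\qquad
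Q^*(\eta,L)=\max_{L_0\le L'\le L}\min\big(Q(\eta,L'),2\big).
\]

\begin{lem}\label{Lball}
For $L_0\le L\le\log n$, we have $\PP_\tau(Q^*(\eta,L)<2)\le Ce^{-c_1L^2}$.
\end{lem}

\begin{proof}
Let $\epsilon>0$ be small and $L$ large. We bound $\PP_\tau(Q(\eta,L)<2)$ in two cases, namely $1-\tau\ge e^{-\epsilon L}$ and $1-\tau\le e^{-6L}$. This suffices, because if the first case fails at $L$, the second holds at $\lfloor\epsilon L/6\rfloor$.

By \eqref{VP}, the supremum of $|g|$ on an arc of length $1/n$ is subgaussian. Discarding an event of probability $Ce^{-c_1L^2}$, we may assume that
\begin{equation}\label{gbound}
|g|^2\le L^2\Lambda_\eta\quad\text{on }\T,
\end{equation}
and likewise for the functions built on $x'$ and $x''$. In the second case, $x''$ then contributes at most $CL^2e^{-L}$ to $\sqrt n\|gh\|$. So we may take $x=x'$ and replace the threshold 2 by 4. Separating the real and imaginary parts of the coefficients of $h$, we may then suppose that they are real, with $\|h\|_\infty\ge e^L/2$. Set $\gamma=1$ in the first case and $\gamma=1/2$ in the second.

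\emph{Envelopes.} Let $\ell(h)=n\int\log(1+|h|^2)$, which is at most $CL^2$. By the Fej\'er-Riesz theorem, $1+|h|^2=|P|^2$ on $\T$ for a polynomial $P$ of degree at most $n$ without zero in the closed disc. Factorizing $P$ gives $|P(\varrho\zeta)|\ge\varrho^n|P(\zeta)|$ for $0<\varrho<1$. With $\mathsf P_\varrho$ the Poisson kernel, this reads
\begin{equation}\label{poisson}
\log(1+|h|^2)\le2n\log(1/\varrho)+\mathsf P_\varrho*\log(1+|h|^2).
\end{equation}
Taking $\varrho=e^{-L/(2n)}$ at a maximum of $|h|$, we obtain $\ell(h)\ge c_1L^2$.

Cut $\mathcal A$, symmetrically under conjugation, into $O(L)$ arcs of length at most $1/n$. On each arc let $\log\omega=4\log L+\lceil\sup\log(1+|h|^2)\rceil$, and let $\omega=1$ outside $\mathcal A$. There are at most $(CL)^{CL}$ such envelopes $\omega$. Put $\ell_\omega=n\int\log\omega$. Use \eqref{poisson} with $\varrho=e^{-\sqrt L/n}$, for which the Poisson integral varies by a factor $1+O(L^{-1/2})$ on each arc. We get
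\begin{equation}\label{env}
\ell(h)-C\le\ell_\omega\le\ell(h)+CL^{3/2},\qquad n\int|h|^2/\omega\le CL^{-3}.
\end{equation}

\emph{Nets.} We use Szeg\H o's inequality \cite{GS}: a Toeplitz matrix of size $m$ with positive symbol $w$ has determinant at least $\exp(m\int\log w)$. Let $\mu_i\in(0,1]$ be the eigenvalues of the form $\int|h|^2/\omega$ on $\mathcal P_{J'}$. Then $\prod\mu_i^{-1}\le e^{(1-3\beta)\ell_\omega}$ and $\sum(1-\mu_i)\le CL$. Thus at most $CL$ of them are below $1/2$. In those directions, cover the ellipsoid in \eqref{env} by a volume argument. In the other directions its radius is already $C(nL^3)^{-1/2}$. So the functions $h$ with envelope $\omega$ have a net, chosen among them, of cardinality at most
\[
\exp\big(\gamma(1-3\beta)\ell_\omega+CL\big),
\]
such that each $h$ satisfies $n\|h-h'\|^2\le CL^{-3}$ for some $h'$ in the net. By \eqref{gbound} and the decay of $h,h'$ outside $\mathcal A$, we have $n\|g(h-h')\|^2\le C$.

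\emph{Union bound.} Fix $h'$. In the first case, given $x'$, the vector $\sqrt n\,\Pi_{I'}(gh')$ is complex Gaussian, with Toeplitz covariance of symbol $(1-\tau)|h'|^2$. Its Laplace transform and Szeg\H o's inequality give
\[
\PP_\tau\big(n\|\Pi_{I'}(gh')\|^2\le C\big)\le e^C\exp\Big(-|I'|\int\log\big(1+(1-\tau)|h'|^2\big)\Big).
\]
In the second case the same holds with $1-\tau$ replaced by $1$ and the exponent halved. By \eqref{env}, both bounds are at most $\exp(-\gamma(1-\beta)\ell_\omega+C\epsilon L^2+CL^{3/2})$. The sum over the net is at most $\exp(-\beta\ell_\omega+C\epsilon L^2+CL^{3/2})$. Since $\ell_\omega\ge c_1L^2$, it remains to choose $\epsilon$ small and to sum over the envelopes.
\end{proof}

\subsection{A weighted lower bound}
The smallest singular value of $T$ is too crude for our purpose. We need to know that the frequencies at which $T$ is nearly singular are sparse.

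\begin{prop}\label{Pcoer}
There is a random function $\kappa\ge1$ such that
\begin{equation}\label{coer}
\|\kappa^{-1/2}G\kappa^{-1/2}\|\le2,
\end{equation}
and $\sup\kappa\Delta_\eta^{-\epsilon}$ is tame for all $\eta\in\T$ and $\epsilon>0$. Moreover, with $W=\kappa(1+|g|)^2$, there is a constant $C_*$ such that the event
\[
\Omega(\eta,R)=\Big\{n\int_{\Delta_\eta\le R'}W\le C_*R'\ \text{ for all }R'\ge R\Big\}
\]
has probability at least $1-C_DR^{-D}$, for all $D>0$ and $1\le R\le n$.
\end{prop}

\begin{proof}
Let $L(\eta)$ be the least $L\ge L_0$ with $Q(\eta,L)>1$. If $L(\eta)>\log n$ for some grid point, put $\kappa=1/\lambda$. This has probability $O(n^{-D})$ for all $D$. Otherwise put
\[
\kappa=C\sum_{\eta\text{ in the grid}}e^{4L(\eta)}\Delta_\eta^{-2}.
\]
Lemma \ref{Lball} shows that the supremum of $\kappa$ on an arc of length $1/n$ is tame. Summing high moments over such arcs shows that $\sup\kappa\Delta_\eta^{-\epsilon}$ is tame. We claim that
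\begin{equation}\label{coer2}
\int|h|^2/\kappa\le\|Th\|^2+\lambda\|h\|^2,\qquad h\in\mathcal P_J .
\end{equation}
This means $\|\kappa^{-1/2}K^{1/2}\|\le1$. Since also $\|TK^{1/2}\|\le1$, it implies \eqref{coer}.

The claim is trivial if $\kappa=1/\lambda$. Otherwise fix $h\ne0$ and $\zeta_0$, and let $\zeta_1$ maximize $|h|\Delta_{\zeta_0}^{-2}$. Then
\[
|h(\zeta_0)|\le|h(\zeta_1)|\Delta_{\zeta_0}(\zeta_1)^{-2},\qquad|h|\le|h(\zeta_1)|\Delta_{\zeta_1}^2 .
\]
Let $\eta$ be the grid point nearest to $\zeta_1$, $L=L(\eta)$ and $m=\lfloor\beta n/L\rfloor+1$. The polynomial $\chi=(m^{-1}\sum_{0\le j<m}(\bar\zeta_1\zeta)^j)^L$ satisfies $\chi(\zeta_1)=1$ and $|\chi|\le\min(1,4L/(\beta\Delta_{\zeta_1}))^L$. As $L_0$ is large, $e^L\chi h/h(\zeta_1)$ belongs to $\mathcal F(\eta,L)$. By \eqref{shift}, $|h(\zeta_1)|\le e^L\sqrt n\|\chi Th\|$. Since $|\chi|\le CL\Delta_{\zeta_0}(\zeta_1)/\Delta_{\zeta_0}$, we obtain
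\[
|h(\zeta_0)|^2\le Ce^{4L(\eta)}\Delta_\eta(\zeta_0)^{-2}\;n\int|Th|^2\Delta_{\zeta_0}^{-2}.
\]
Dividing by $\kappa(\zeta_0)$ and integrating proves \eqref{coer2}.

It remains to treat $\Omega$. Elements of $\mathcal F(\eta,L)$ satisfy $|h|^2\le Ce^{5L}\Lambda_\eta^{-4}$, and $\sum_\eta\Lambda_\eta^{-4}\le C$. Hence $x\mapsto(Q^*(\eta,L))_\eta$ is $Ce^{5L/2}$-Lipschitz for the Euclidean norms. Consider a fixed set of $O(R)$ grid points. The number of them with $L(\eta)>L$ is at most $\sum(2-Q^*(\eta,L))$. This sum has mean at most $CRe^{-c_1L^2}$ and Lipschitz constant $C\sqrt Re^{5L/2}$. By Gaussian concentration and Lemma \ref{Lball}, with probability $1-C_DR^{-D}$, it is at most $CRe^{-c_1L^2}+R^{3/4}$ for all $L\le\log^{2/3}R$, and no $L(\eta)$ exceeds $\log^{2/3}R$. In that case $\sum e^{8L(\eta)}\le CR$.

Similarly, $(n\int_{\Delta_\eta\le R}|g|^4)^{1/4}$ is $C$-Lipschitz with mean $O(R^{1/4})$, so it is at most $CR^{1/4}$ with probability $1-e^{-c_1\sqrt R}$. Apply both bounds to the arcs $\{\Delta_\eta\le2^iR\}$, $i\ge0$. We conclude from $W\le\kappa^2+(1+|g|)^4$ and $\kappa^2\le C\sum_{\eta'}e^{8L(\eta')}\Delta_{\eta'}^{-2}$.
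\end{proof}

\subsection{Polynomial weights}

\begin{prop}\label{Pweight}
There is $\delta\in(0,1/8]$, depending only on $c_0$, such that $\|\Delta_\eta^{\alpha}G\Delta_\eta^{-\alpha'}\|$ is tame whenever $-\delta\le\alpha<\alpha'\le\delta$. In particular $\|G\|\prec1$ and $\|\Delta_\eta^{-\delta}G\Delta_\eta^\delta\|\prec1$.
\end{prop}

\begin{proof}
Work on $\Omega(\eta,R)$. Let $y=R+\Delta_\eta$, $|\alpha|\le1/8$, $\Pi'=y^\alpha\Pi y^{-\alpha}$ and $G'=y^\alpha Gy^{-\alpha}$. The kernel of $\Pi$ is at most $2/|\zeta-\zeta'|$. Writing $y,y'$ for the values at $\zeta,\zeta'$, the kernel of $\Pi'-\Pi$ is therefore at most
\[
2n\frac{|(y/y')^\alpha-1|}{|y-y'|}\le C|\alpha|\,n\max(y,y')^{-3/4}\min(y,y')^{-1/4}.
\]
Split $\T$ into the shells $2^iR\le y<2^{i+1}R$. The $(i,j)$ block of $W^{1/2}(\Pi'-\Pi)W^{1/2}$ has Hilbert-Schmidt norm at most $C|\alpha|2^{-|i-j|/4}$, so this operator has norm at most $C|\alpha|$. Let $N=\|\kappa^{-1/2}G'\kappa^{-1/2}\|$. Since $|a|\le1+|g|$, \eqref{pert} and \eqref{coer} give $N\le2+C|\alpha|(1+N)$. Hence $N\le3$ for $|\alpha|\le\delta$, if $\delta$ is small.

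Let $R_*$ be the least integer $R\le n$ for which $\Omega(\eta,R)$ holds, or $n$ if there is none. It is tame, and in both cases
\[
\|\kappa^{-1/2}\Delta_\eta^\alpha G\Delta_\eta^{-\alpha}\kappa^{-1/2}\|\le CR_*^{\delta}.
\]
Use this with the exponent $(\alpha+\alpha')/2$. The norm in the statement is then at most $CR_*^\delta\sup\kappa\Delta_\eta^{\alpha-\alpha'}$.
\end{proof}

\section{ON THE ABSENCE OF SPECTRAL PEAKS}

We say that $z$ has \emph{scale} $R\in[1,n]$ if $z=(1-R/n)\eta$ with $\eta\in\T$. Then $|\chi_z|$ is comparable to $n/(R+\Delta_\eta)$. Two facts about $Y=Y_z(b',b)$ will be used twice. By rotation invariance, $\E_0(b'^*Gb)$ is a constant times a power of $\zeta$, and the constant is bounded by \eqref{coer}. Also, $\dd G=-G(\dd a)G$ and $\|\dd g\|=n^{-1/2}|\dd x|$. Consequently
\begin{equation}\label{two}
|\E_0Y|\le C,\qquad|\nabla Y|\le\frac C{\sqrt n}\big\|(|\chi_z|+|G\bar\chi_zb'|)(1+|Gb|)\big\| .
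\end{equation}

\subsection{Uniform bounds}

\begin{prop}\label{Psup}
Under $\PP_\tau$, we have $U\prec1$.
\end{prop}

\begin{proof}
Let $(H_R)$ be the statement that $Y_z(b',b)\prec1$ for all sources and all $z$ of scale $R$, uniformly in $\tau$. Since $\|G\|\prec1$, $(H_n)$ holds. Suppose that $(H_R)$ holds, with $R$ a fixed positive power of $n$. Lemma \ref{Lcomm}(1) and Proposition \ref{Pweight} give
\[
\|\Delta_\eta^{-\delta}\chi_zGb\|^2\prec\|\Delta_\eta^{-\delta}\chi_z\|^2\le CnR^{-1-2\delta}.
\]
It follows that
\begin{equation}\label{holder}
n\int_{\Delta_\eta\le\ell}|Gb|^2\prec\begin{cases}R(\ell/R)^{2\delta}&\text{if }1\le\ell\le R,\\ \ell&\text{if }\ell\ge R,\end{cases}
\end{equation}
the second case by covering. By \eqref{VP} and a union bound, $U^2\prec\ell_0:=R^{1-2\delta}$. It is thus enough to deduce $(H_{R'})$ for $R'=R^{1-\delta^2}$, since finitely many steps then reach a scale below any given power $n^\epsilon$.

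Let $z$ have scale $R'$ and $Y=Y_z(b',b)$. By \eqref{two}, $|\nabla Y|\prec(\ell_0/R')^{1/2}\le1$. Hence $Y-\E_\tau Y\prec1$. In view of \eqref{gauss} and \eqref{two}, it remains to prove that $\sum_t\partial_t^2Y\prec1$, the case of $\bar\partial_t$ being the same.

A dyadic decomposition and \eqref{holder} give the preliminary bound $Y\prec\int|\chi_z||Gb|\prec(R/R')^{1/2}$, for all sources. Now $\partial_ta$ is $n^{-1/2}\zeta^t$ times a constant matrix, and $|\sum_t(\zeta\zeta')^t|\le Cn/\Delta_{\bar\zeta}(\zeta')$. Differentiating twice, we get
\[
\Big|\sum_t\partial_t^2Y\Big|\le C\iint\big(|\chi_z|+|G\bar\chi_zb'|\big)(\zeta)\,\frac{|G(\zeta,\zeta')|}{\Delta_{\bar\zeta}(\zeta')}\,\big(1+|Gb|\big)(\zeta').
\]
Apply parts (2) and (3) of Lemma \ref{Lcomm}, with $|\chi_z|\le n/R'$. For a function $F$ equal to 1 plus a bounded number of terms $|Gb|$, the right-hand side is
\[
\prec\Big(\frac R{R'}\Big)^{1/2}\frac{n^2}{R'}\iint F(\zeta)F(\zeta')\,\frac{\min(1,\ell_0/\Delta_\zeta(\zeta'))}{\Delta_{\bar\zeta}(\zeta')}.
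\]
The last fraction is symmetric, so we may replace $F(\zeta)F(\zeta')$ by $F(\zeta)^2$. Its integral in $\zeta'$ is at most $Cn^{-1}(\log n)\min(1,\ell_0/\Delta_\zeta(\bar\zeta))$, as one sees by distinguishing whether $\zeta'$ is closer to $\zeta$ or to $\bar\zeta$. Finally $\Delta_\zeta(\bar\zeta)$ is comparable to $\min(\Delta_1,\Delta_{-1})(\zeta)$. Using \eqref{holder} on dyadic arcs around $\pm1$, we obtain
\[
\sum_t\partial_t^2Y\prec(R/R')^{3/2}(\ell_0/R)^{2\delta}=R^{-5\delta^2/2}\le1.\qedhere
\]
\end{proof}

\subsection{Bounded moments}
Under $\PP_0$, the factor $n^\epsilon$ can be removed.

\begin{prop}\label{Ptame}
Under $\PP_0$, $(Gb)(\zeta)$ is tame for every source $b$. Moreover, for $1<r<r'$ and every random function $f$,
\begin{equation}\label{annealed}
\|Gf\|_r\le C\|f\|_{r'} .
\end{equation}
\end{prop}

\begin{proof}
Let $Z^2=n\int_{\Delta_1\le5}|Gb|^2$ and $N=1+\|Z\|_r$, where $r>8/\delta$. By rotation invariance and \eqref{VP}, the supremum of $|Gb|$ on an arc of length $1/n$ has $L^r$ norm at most $CN$. As $r\delta>8$, so has $\sup(1+|Gb|)\Delta_1^{-\delta/8}$.

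Take $z=1-R/n$ with $1\le R\le n$, and let $\Theta$ denote various tame variables. Proposition \ref{Pweight} with $(\alpha,\alpha')=(\delta/8,\delta/4)$ gives
\[
\big\|\Delta_1^{\delta/8}(|\chi_z|+|G\bar\chi_zb'|)\big\|\le\Theta\sqrt n\,R^{-1/2+\delta/4}.
\]
By \eqref{gauss}, \eqref{two} and H\"older's inequality, $Y=Y_z(b',b)$ satisfies $\|Y-\E_0Y\|_{r-1/2}\le CNR^{-1/2+\delta/4}$. On the other hand, Lemma \ref{Lcomm}(1) and Proposition \ref{Pweight} with $(\alpha,\alpha')=(-\delta,-\delta/2)$ give
\[
Z\le\Theta(1+S)R^{1/2-\delta/2}.
\]
The terms $\langle\be_i,\chi_zb\rangle$ of $S$ are bounded constants or centered Gaussian variables of bounded variance, and $|\E_0Y|\le C$. Therefore $Z\le\Theta\sqrt R+Z'$ with $\|Z'\|_{r-1}\le CNR^{-\delta/4}$. This yields
\[
\PP_0(Z>R)\le CR^{-2r}+CN^{r-1}R^{-(r-1)(1+\delta/4)},\qquad1\le R\le n .
\]
Here $(r-1)(1+\delta/4)>r$, and the values $Z>n$ are negligible since $Z\prec1$. Integration gives $N^r\le CN^{r-1}$. So $N\le C$, which proves the first assertion.

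By \eqref{comm}, $G(\zeta,\zeta')=\sum_{i\le8}f_i(\zeta)f_i'(\zeta')^*/(\zeta-\zeta')$, where the values of $f_i,f_i'$ are tame. H\"older's inequality and the $L^r$ boundedness of the Hilbert transform give \eqref{annealed}.
\end{proof}

\section{COMPARISON WITH THE COMPLEX GAUSSIAN MODEL}

\subsection{A general comparison}
A \emph{field} is a function on $\T$ obtained from $g$ and the powers $\zeta^j$ by a bounded number of the following operations: linear combination with bounded coefficients, product, conjugation, and application of an entry of $G$ for an admissible pair. A \emph{functional} is the mean of a field over $\T$. By Lemma \ref{Lcomm}(3), every field satisfies
\begin{equation}\label{field}
\|f\|_\infty\le C(U\log n)^C .
\end{equation}
The operators $\sqrt n\partial_t$ and $\sqrt n\bar\partial_t$ map fields to fields. By induction and self-adjointness of $G$, a functional $Y$ has $\dd Y=\int(f\,\dd g+f'\,\dd\bar g)$ for some fields $f,f'$. Thus
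\begin{equation}\label{grad}
|\nabla Y|\le Cn^{-1/2}(\|f\|+\|f'\|).
\end{equation}
For real $x$, we write $D_t=\partial_t+\bar\partial_t$ for the derivative in $x_t$.

Assume $\sigma=1$. Truncating $V_t$ at $n^{1/8}$ changes it with probability $o(1/n)$ and creates a mean $o(n^{-7/8})$. Cancel this mean by adding $\pm n^{1/8}$ times an independent Bernoulli variable of parameter $o(1/n)$. Dividing by the standard deviation $\sigma_n\to1$, we get centered variables $V_t'$ of variance one and bounded third moment, with
\begin{equation}\label{trunc}
|V_t'|\le3n^{1/8},\qquad\PP(V_t=\sigma_nV_t'\text{ for all }|t|\le4n)\to1 .
\end{equation}
Under a \emph{hybrid law}, the $x_t$ are independent, and each is standard real Gaussian or distributed as $V_t'$. A \emph{segment} through $x$ is obtained by letting one coordinate range over $[-3n^{1/8},3n^{1/8}]$. Gaussian coordinates leave this interval with probability $O(e^{-n^{1/4}})$, which is negligible in all the estimates below.

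\begin{prop}\label{Pcomp}
Let $f$ be a field and $Y$ a functional.
\begin{enumerate}
\item Under $\PP_0$, $\|f\|_r\le C_r$ for all $r$, and $\sqrt n|\nabla Y|$ and $\sqrt n(Y-\E_0Y)$ are tame.
\item We have $\E_1Y-\E_0Y\prec n^{-1}$. Under $\PP_1$, $Y-\E_0Y\prec n^{-1/2}$.
\item Under every hybrid law, $U\prec1$, $\|G\|\prec1$ and $Y-\E_0Y\prec n^{-3/8}$, uniformly on the segments through $x$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (1) follows from \eqref{annealed}, \eqref{grad} and \eqref{gauss}.

For (2), expand $Y$ as a bounded sum of integrals indexed by finite trees. Each vertex $i$ carries a variable $\zeta_i$ and a monomial in $g(\zeta_i),\bar g(\zeta_i),\zeta_i^{\pm1}$. Each edge carries an entry of a kernel $G$ or its conjugate. Applying $\partial_t$ gives integrals of the same type, with an extra factor $n^{-1/2}\zeta_i^t$ at one vertex. Thus $\sum_t\partial_t^2Y$ is a bounded sum of tree integrals with an extra factor $n^{-1}\sum_t(\zeta_i\zeta_j)^t$, where possibly $i=j$. Bound the other factors by Lemma \ref{Lcomm}(3). Their majorant is invariant under a simultaneous rotation of all the variables. Averaging over this rotation replaces $|\sum_t(\zeta_i\zeta_j)^t|$ by its mean, which is $O(\log n)$. Hence $|\sum_t\partial_t^2Y|\le Cn^{-1}(U\log n)^C$, and the same holds for $\bar\partial_t$. Proposition \ref{Psup}, \eqref{gauss} and \eqref{grad} give (2).

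For (3), let $r$ be a large integer and
\[
\Xi=n^{-5}\sum_{I,J,b}\int\big(1+|g|^2+|Gb|^2\big)^r ,
\]
where the exponents of the sources lie in $[-6n,6n]$. There are $O(n^4)$ terms, so $\Xi\prec1/n$ under $\PP_1$. On a set $\{\Xi\le C\}$, \eqref{VP} gives $U\le Cn^{3/r}$. By \eqref{field}, $|D_t^i\Xi|\le C_r\Xi(U\log n)^Cn^{-i/2}$ for $i\le3$, with an exponent $C$ independent of $r$. For large $r$ we therefore have $|D_t^i\Xi|\le Cn^{-3i/8}$ on $\{\Xi\le C\}$. In particular $\Xi$ varies by $O(n^{-1/4})$ on any segment meeting this set.

Let $\pi_j$ be the maximum of $\PP(\Xi>j)$ over hybrid laws. Take a smooth increasing $\varphi$, equal to 0 below $j+1/2$ and to 1 above $j+1$. In $\E\varphi(\Xi)$, replace the coordinates one at a time by Gaussian ones, using Taylor's formula at $x_t=0$. The terms of order at most two cancel. The third derivative is $O(n^{-9/8})$, and it vanishes on the segment unless $\Xi>j$ on all of it. This last event is independent of $x_t$ and has probability at most $\pi_j$. Hence, for fixed $j\ge1$ and every $D$,
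\[
\pi_{j+1}\le n^{-D}+Cn^{-1/8}\pi_j .
\]
Iterating, and recalling that $r$ is arbitrary, we get $U\prec1$ on the segments through $x$. Then $\|G\|\prec1$ by Lemma \ref{Lcomm}(3), and $D_t^iY\prec n^{-i/2}$. The same replacement gives $\E Y-\E_1Y\prec n^{-1/2}$.

Let $Y^{(t)}$ be the value of $Y$ when $x_t$ is replaced by an independent copy $x_t+d_t$. We have $d_t\prec n^{1/8}$ and, by Hoeffding's inequality, $\sum d_t^2\prec n$. By \eqref{grad} and Taylor's formula,
\[
\sum_t|Y-Y^{(t)}|^2\prec n^{1/4}|\nabla Y|^2+n^{-2}\sum_td_t^4\prec n^{-3/4}.
\]
The inequality $\|Y-\E Y\|_r\le C_r\|(\sum_t|Y-Y^{(t)}|^2)^{1/2}\|_r$, valid for $r\ge2$ \cite{BBLM}, gives $Y-\E Y\prec n^{-3/8}$. The variation of $Y$ on a segment obeys the same bound.
\end{proof}

\subsection{Partial covariances}
Take $I=[1,n]$ and $J=[1,k-1]$, with $1\le k\le c_0n-1$. Define the forward and backward filters and residuals
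\[
u_k=1-KT^*g,\quad y_k=Mg,\qquad\wt u_k=\zeta^k-KT^*(g\zeta^k),\quad\wt y_k=M(g\zeta^k).
\]
Thus $y_k=\Pi_I(gu_k)$ and $\wt y_k=\Pi_I(g\wt u_k)$. Both filters are orthogonal to $\mathcal P_J$ for the form $\mathcal Q(h',h)=\langle gh',\Pi_Igh\rangle+\lambda\langle h',h\rangle$. Put
\[
E_{k-1}=\mathcal Q(u_k,u_k),\quad\wt E_k=\mathcal Q(\wt u_k,\wt u_k),\quad\xi_k=\mathcal Q(\wt u_k,u_k),\quad w_n(k)=n\E_0|\xi_k|^2 .
\]
The first three are functionals. Variations of the filters lie in $\mathcal P_J$, so that
\begin{equation}\label{dxi}
\dd\xi_k=\langle A_k,\dd g\rangle+\langle\dd g,B_k\rangle,\qquad A_k=\overline{u_k}\,\wt y_k,\quad B_k=\overline{\wt u_k}\,y_k .
\end{equation}
The frequencies of $A_k$ and $B_k$ lie in $[-4n,4n]$. Phase changes leave $\xi_k$ fixed, and rotations multiply it by $\eta^k$. Hence $\E_0\xi_k=0$ and, by Proposition \ref{Pcomp}(1), $w_n(k)\le C$.

Let $x^\vartheta=\vartheta x+\sqrt{1-\vartheta^2}\,\check x$, with $\check x$ an independent copy of $x$. Recall the Gaussian covariance identity, written in standard real coordinates \cite{Chatterjee}:
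\begin{equation}\label{cov}
\operatorname{Cov}(F,H)=\int_0^1\E\big[\nabla F(x)\cdot\nabla H(x^\vartheta)\big]\dd\vartheta .
\end{equation}

\begin{prop}\label{Pclt}
Let $F=\sqrt n\sum_k\alpha_k\xi_k$, where the sum has $O(\log n)$ terms, the $\alpha_k$ are real and deterministic, and $\sum\alpha_k^2\le C$. Under every hybrid law,
\[
\E e^{iF}=\exp\Big(-\frac12\sum_k\alpha_k^2w_n(k)\Big)+o(1).
\]
\end{prop}

\begin{proof}
Phase invariance gives $\E_0D_t\xi_k=\E_0D_t^3\xi_k=0$ and $\E_0\partial_t^2\xi_k=\E_0\bar\partial_t^2\xi_k=0$. Rotation invariance gives $\E_0\partial_t\bar\partial_t\xi_k=0$. By Proposition \ref{Pcomp}(3), $n^{j/2}D_t^j\xi_k\prec n^{-3/8}$ for $j=1,2,3$, on the segments through $x$. Hence $D_t^3e^{iF}\prec n^{-9/8}$. Replacing the coordinates one at a time reduces the claim to $\PP_1$.

Let $\Gamma_{kl}^\vartheta=\langle(A_k+B_k)(x),(A_l+B_l)(x^\vartheta)\rangle$. For real $x$, \eqref{dxi} shows that $\Gamma_{kl}^\vartheta=n\nabla\xi_k(x)\cdot\nabla\xi_l(x^\vartheta)$. Under $\PP_0$, \eqref{cov} and rotation invariance give
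\[
\operatorname{Re}\int_0^1\E_0\Gamma_{kl}^\vartheta\,\dd\vartheta=\frac n2\operatorname{Cov}(\xi_k+\bar\xi_k,\xi_l+\bar\xi_l)=w_n(k)\mathbf 1_{k=l}.
\]
The proof of Proposition \ref{Pcomp}(2) applies to $\Gamma_{kl}^\vartheta$ as a function of $(x,\check x)$, because it is a sum of tree integrals and both $x$ and $x^\vartheta$ have law $\PP_\tau$. So $\Gamma_{kl}^\vartheta-\E_0\Gamma_{kl}^\vartheta\prec n^{-1/2}$ under $\PP_1$, uniformly in $\vartheta$. That proposition also gives $\E_1F\prec n^{-1/2}$. By \eqref{cov}, uniformly for $0\le t\le1$,
\[
\E_1\big[Fe^{itF}\big]=it\sum_k\alpha_k^2w_n(k)\,\E_1e^{itF}+o(1).
\]
Solving this differential equation for the characteristic function ends the proof.
\end{proof}

\section{PROOFS OF THE MAIN RESULTS}

\subsection{Proof of Lemma \ref{Lnu}}
Take $I=[1,n]$ and $J=[0,k]$, with $k/n\to c<c_0$. Let $\nu^{(n)}$ be the $\PP_0$ expectation of the spectral measure of $T^*T+\lambda$ at the vector $1$. With $j_0=j_r=0$,
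\[
\langle1,(T^*T)^r1\rangle=n^{-r}\sum_{j_i\in J}\sum_{t_i\in I}\prod_{i=1}^r\bar x_{t_i-j_{i-1}}x_{t_i-j_i}.
\]
Put $y_i=t_i-j_i$. In Wick's formula, the pairing indexed by $\pi$ imposes $j_i-j_{i-1}=y_{\pi(i)}-y_i$. The expectation is thus a Riemann sum converging to \eqref{moments}. Since $m_r(c)\le2^rr!$, these moments determine a measure $\nu_c$, and $\nu^{(n)}\to\nu_c$ weakly. Finally $\int x^{-2}\dd\nu^{(n)}=\E_0\|K1\|^2\le C$ by Proposition \ref{Ptame}. This proves the lemma. As $1/E_k=\langle1,K1\rangle$, uniform integrability also gives
\begin{equation}\label{limE}
\E_0[1/E_k]\to1/s(c).
\end{equation}

\subsection{Proof of Lemma \ref{Lv}}
We work under $\PP_0$.

\emph{Equicontinuity.} By \eqref{dxi} and \eqref{cov},
\begin{equation}\label{wn}
w_n(k)=\int_0^1\E_0\big[\langle A_k(x^\vartheta),A_k(x)\rangle+\langle B_k(x),B_k(x^\vartheta)\rangle\big]\dd\vartheta .
\end{equation}
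This expression is unchanged if $\wt u_k$ and $\wt y_k$ are multiplied by $\zeta^{-k}$. Let $\be=(0,1)'$. Then $(y_k,1-u_k)'=Ga\be$ for the pair $([1,n],[1,k-1])$, and $(\zeta^{-k}\wt y_k,1-\zeta^{-k}\wt u_k)'=Ga\be$ for the pair $([1-k,n-k],[1-k,-1])$.

Replace $k$ by $l$ in either pair, obtaining $\Pi',G'$. The projections differ on $O(|k-l|)$ monomials $\be'$, all distinct from $\be$. The functionals $\langle\be',G'a\be\rangle$ and $\langle\be',(1-aG')a\be\rangle$ are centered, by phase invariance if $\be'$ is in the first component and by rotation invariance otherwise. Their variances are $O(1/n)$. By Parseval's identity, \eqref{pert} and \eqref{annealed},
\[
\|(G'-G)a\be\|_{3/2}\le C(|k-l|/n)^{1/2}.
\]
All the factors in \eqref{wn} have bounded moments. H\"older's inequality gives
\begin{equation}\label{equi}
|w_n(k)-w_n(l)|\le C(|k-l|/n)^{1/2}.
\end{equation}

\emph{Identification.} Let $s_n(k)=\E_0E_k$. Time reversal shows that $\wt E_k$ has the law of $E_{k-1}$. Both $E_k$ and $1/E_k$ are functionals. By Proposition \ref{Pcomp}(1) and \eqref{limE}, $1/C\le s_n(k)\le C$ and $s_n(k)\to s(c)$ when $k/n\to c$. The Schur complement identity $E_{k-1}-E_k=|\xi_k|^2/\wt E_k$ yields
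\begin{equation}\label{diff}
n\big(s_n(k-1)-s_n(k)\big)=w_n(k)/s_n(k-1)+O(n^{-1/2}).
\end{equation}
By \eqref{equi} and the Arzel\`a-Ascoli theorem, the $w_n$, viewed as functions of $k/n$, have uniformly convergent subsequences. By \eqref{diff}, any limit $w$ satisfies $s(c)=1-\int_0^cw/s$. Hence $s$ is continuously differentiable, $v=w/s^2$ is H\"older continuous, and
\begin{equation}\label{limw}
w_n(k)\to s(c)^2v(c)\qquad\text{whenever }k/n\to c .
\end{equation}

\emph{Positivity.} Let $\sum_{j\ge1}F_j$ be the Hermite expansion of $\sqrt n\xi_k$, and $a_j=\E_0|F_j|^2$. Then $\sum a_j=w_n(k)$ and $\sum ja_j=\E_0(\|A_k\|^2+\|B_k\|^2)$. The $O(n)$ coordinates of $\sqrt n\nabla\xi_k$ are functionals, each with squared gradient of mean $O(1/n)$. Thus $\sum j(j-1)a_j\le C$. By the Cauchy-Schwarz inequality, $(\E_0\|A_k\|^2)^2\le Cw_n(k)$.

The polynomial $u_k$ equals 1 at the origin, so $\int\log|u_k|\ge0$. Since $\|u_k\|_2\le C$, we get $\E_0\int\mathbf 1_{|u_k|\le\epsilon}\le C/\log(1/\epsilon)$. Moreover $\|\wt y_k\|_2^2=s_n(k-1)+o(1)$ and $\|\wt y_k\|_4\le C$. For a small fixed $\epsilon$, it follows that
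\[
\E_0\|A_k\|^2\ge\epsilon^2\,\E_0\int|\wt y_k|^2\mathbf 1_{|u_k|>\epsilon}\ge\epsilon^2s_n(k-1)/2 .
\]
Hence $v(c)>0$.

\emph{Expansion.} A fixed point of $\pi$ can be deleted without changing the volume in \eqref{moments}. Therefore $\mu_r=\int(x-1)^r\dd\nu_c$ is the sum \eqref{moments} restricted to permutations without fixed point. Let $\pi$ have $l$ cycles. Use as coordinates one $y_i$ per cycle and the increments $j_i-j_{i-1}$, which sum to zero on each cycle. The volume becomes an integral over paths $(j_i)$ in $[0,c]$, of dimension $r-l$. Each cycle contributes the factor $(1-R)_+$, where $R$ is the range of the $t_i=y_i+j_i$ on it. This range is determined by $t_{\pi(i)}-t_i=j_{\pi(i)}-j_{i-1}$. By homogeneity, the volume is a polynomial divisible by $c^{r-l}$ for small $c$. In particular $\mu_r=O(c^{\lceil r/2\rceil})$.

The transposition gives $\mu_2=c$. The two cycles of length three have $R=0$ and $R=\max(j_1,j_2)$. For $r=4$, the two noncrossing pairings give $c^2$ each, the crossing one gives $\int_{j_1+j_3\le c}(1-j_1)(1-j_3)$, and the six cycles give $c^3+O(c^4)$ each. Thus
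\[
\mu_3=2c^2-\tfrac23c^3,\qquad\mu_4=\tfrac52c^2+\tfrac{17}3c^3+O(c^4).
\]
For $r=5$, only the cycle type $(3,2)$ matters, and each choice of the transposition occurs twice. The leading volume is $c^3$ for the five cyclically adjacent pairs, $2c^3/3$ for $\{2,4\}$, and $c^3/2$ for the four others. For $r=6$, the leading volume is $c^3$ for the five noncrossing pairings. Among the six pairings with one crossing, it is $2c^3/3$ for $(16)(24)(35)$ and $c^3/2$ for the others. It is $c^3/3$ for the remaining four. Hence
\[
\mu_5=\tfrac{46}3c^3+O(c^4),\qquad\mu_6=\tfrac{19}2c^3+O(c^4).
\]
Integrate $x^{-1}=\sum_{r<2N}(1-x)^r+(1-x)^{2N}x^{-1}$ against $\nu_c$. By Lemma \ref{Lnu}, the remainder is at most $C\mu_{4N}^{1/2}=O(c^N)$. So $1/s$ has an expansion to every order, which begins with $1+c+\frac12c^2+\frac12c^3$. This gives the expansion of $s$, and
\[
\int_0^cv=-\log s(c)=P(c)+O(c^9)
\]
for a polynomial $P(c)=c+c^3/3+O(c^4)$. Averaging $v$ over $[c,c+c^6]$ and using its H\"older continuity, we get $v(c)=P'(c)+O(c^3)$. This proves \eqref{expansion}. \qed

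\subsection{Proof of Theorems \ref{Tvar} and \ref{Tclt}}
Choose $c_0\in(c,1)$. By \eqref{trunc} and scaling, we may suppose that $\sigma=1$ and $V_t=x_t$ for $|t|\le4n$, where $x$ has a hybrid law. Define $\bV_j,\bY_j$ in the same way as $\bX_j$. We write $\mathcal O(n^\alpha)$ for quantities which are $O_P(n^{\alpha+\epsilon})$ for every $\epsilon>0$, simultaneously in their indices. Let $m=\lceil C\log n\rceil$ with $C$ large, $p_0=p-d-1-m$ and $\mathcal K=\{p_0+1,\dots,p+q+m\}$.

\emph{Step 1: the noise.} Since $\|K\|\prec1$, the Gram matrix of $\bV_0,\dots,\bV_{p+q+m}$ has an inverse of norm $\mathcal O(1)$. Removing the ridge therefore changes residuals and their inner products by $\mathcal O(n^{-10})$. For $j\in\mathcal K\cup\{0\}$, let $\br_j$ be the residual of $\bV_j$ on $\bV_1,\dots,\bV_{p_0}$.

Up to the ridge, $\br_j'\br_l$ is the functional $\langle g\zeta^j,Mg\zeta^l\rangle$. For $j\ne l$ it is centered under $\PP_0$, so it is $\mathcal O(n^{-3/8})$ by Proposition \ref{Pcomp}(3). The diagonal entries are bounded below, because they are at least $\wt E_j$ up to the ridge. Eliminating also the $O(\log n)$ lags between $p_0$ and $j$ thus changes $\br_j'\br_j$ and $\br_j'\br_0$ by $\mathcal O(n^{-3/4})$, and turns them into $\wt E_j$ and $\xi_j$. Using \eqref{diff}, we obtain
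\begin{equation}\label{gram}
\begin{aligned}
\br_j'\br_l&=s_n(p)\mathbf 1_{j=l}+\mathcal O(n^{-3/8}),&&j,l\in\mathcal K\cup\{0\},\\
\br_j'\br_0&=\xi_j+\mathcal O(n^{-3/4}),&&j\in\mathcal K .
\end{aligned}
\end{equation}

\emph{Step 2: the unit roots.} If $d\ge1$, we show that \eqref{gram} still holds after projecting out $\bX_1,\dots,\bX_d$ as well. Let $\bZ=\sum_{j=1}^d\gamma_j\bX_j$ with $\sum\gamma_j^2=1$. All the bounds below are uniform in $\gamma$. Identify vectors with elements of $\mathcal P_{[1,n]}$. As the zeros of $\Phi$ are simple, $X_t$ is a bounded combination of the initial values plus a term of variance $O(|t|)$. Hence $\|\bZ\|_\infty=\mathcal O(n)$ and, by \eqref{model}, $\|\Phi\bZ\|_\infty=\mathcal O(1)$. So $\int|\bZ|=\mathcal O(1)$. Since $\|\br_j\|_\infty=\mathcal O(1)$ by \eqref{field}, we get $\br_j'\bZ=\mathcal O(1)$.

Let $\bZ-\sum_{j\le p_0}h_j\bV_j$ be the residual of $\bZ$, and write $\gamma(z)=\sum\gamma_jz^j$, $h(z)=\sum h_jz^j$. Some zero $\eta$ of $\Phi$ has $|\gamma(\eta)|\ge1/C$. With $\ell=\lfloor\beta n\rfloor$ and $P(z)=\sum_{0\le i<\ell}(\bar\eta z)^i$, the coefficients of $\Phi P$ have bounded absolute sum. Apply the filter $\Phi P$ to the residual. On the last $n-\ell-d$ coordinates, this gives the noise filtered by $H=P\gamma\psi-\Phi Ph$. Truncating $\psi$ at degree $m$ has a negligible effect. Then $H$ has degree at most $(c_0+\beta)n$ and $|H(\eta)|\ge n/C$, so $\|H\|\ge\sqrt n/C$. Apply the bound on the inverse Gram matrix of Step 1 with $n-\ell-d$ equations and a larger $c_0$. It shows that the inverse of the norm of the residual of $\bZ$ is $\mathcal O(n^{-1/2})$.

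Thus the projection of $\br_j$ on the span of these residuals has norm $\mathcal O(n^{-1/2})$. Removing it changes \eqref{gram} by $\mathcal O(n^{-1})$. We keep the notation $\br_j$ for the new residuals.

\emph{Step 3: the filter $\psi$.} Let $p\le k\le p+q$. The span of $\bX_1,\dots,\bX_{k-1}$ is that of $\bX_1,\dots,\bX_d,\bY_1,\dots,\bY_{k-d-1}$. Modulo this span, $\bX_0=\bY_0$ and $\bX_k=\pm\bY_{k-d}$. Write $1/\psi=\sum\pi_iz^i$. For $0\le j\le p_0$, replace $\bY_j$ by $\sum_{i\le m}\pi_i\bY_{j+i}$. This triangular change of basis affects neither the span nor the residuals. The new vector differs from $\bV_j$ by $\mathcal O(n^{-D})$, with $D$ as large as we please by the choice of $m$. For $j>p_0$, $\bY_j$ differs from $\sum_{i\le m}\psi_i\bV_{j+i}$ by the same amount.

Let $\psi^{(j)}\in\mathbb R^{\mathcal K}$ be the coefficient vector of $\sum_{i\le m}\psi_iz^{j+i}$. The Gram matrix of the $\psi^{(j)}$ is Toeplitz, with a symbol converging uniformly to $|\psi|^2$, so it is bounded with a bounded inverse. By this and the first two steps, all the regressions involved have condition numbers bounded by a fixed power of $n$. The errors $\mathcal O(n^{-D})$ can therefore be dropped.

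Let $\alpha^{(k)}$ be the component of $\psi^{(k-d)}$ orthogonal to the preceding $\psi^{(j)}$. These vectors are deterministic and mutually orthogonal. By the Szeg\H o-Kolmogorov formula \cite{GS}, $|\alpha^{(k)}|^2\to\exp\int\log|\psi|^2=1$. Denote by $\mathbf b_k$ the residual of $\bX_k$ on $\bX_1,\dots,\bX_{k-1}$. By \eqref{gram},
\[
\mathbf b_k=\pm\sum_{j\in\mathcal K}\big(\alpha_j^{(k)}+\mathcal O(n^{-3/8})\big)\br_j ,
\]
and consequently
\begin{equation}\label{final}
|\mathbf b_k|^2\limp s(c),\qquad\sqrt n\,\mathbf b_k'\bX_0=\pm\sqrt n\sum_{j\in\mathcal K}\alpha_j^{(k)}\xi_j+o_P(1).
\end{equation}
Also by \eqref{gram}, the projection of $\br_0$ on the span of the other $\br_j$ tends to zero. So $\wh\sigma_k^2\limp s(c)$, which proves Theorem \ref{Tvar}. By Proposition \ref{Pclt} and \eqref{limw}, the variables $\sqrt n\,\mathbf b_k'\bX_0$ converge jointly to independent centered normal variables of variance $s(c)^2v(c)$. Theorem \ref{Tclt} follows, since $\wh\phi_k=\mathbf b_k'\bX_0/|\mathbf b_k|^2$. \qed

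\subsection{Proof of Theorems \ref{Trho} and \ref{Ttest}}
The residual vector of order $p$ is orthogonal to $\bX_1,\dots,\bX_p$, and the lagged residual vector equals $-\wh\phi_p\bX_{p+1}$ modulo their span. Hence we have the exact identities
\[
\wh\rho_n=-\wh\phi_p\,\wh\phi_{p+1}\,\frac{|\mathbf b_{p+1}|^2}{\wh\sigma_p^2},\qquad
\wh\sigma_p^2-\wh\sigma_{p+q}^2=\sum_{k=p+1}^{p+q}\wh\phi_k^2\,|\mathbf b_k|^2 .
\]
Both theorems follow from \eqref{final} and Theorems \ref{Tvar} and \ref{Tclt}. For $\wh H_n$, note that $v(c)>0$, so that $\wh\phi_p\ne0$ with probability tending to one and its sign is asymptotically independent of $\wh\phi_{p+1}$. \qed

\end{document}
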